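# The Z-Channel Limit: Worst-Case Calibration Cost of Certified Model-Claim Verification under Nucleus Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A certified audit of a language-model service must accept the claimed model in every authorized deployment. CertClaim (Lu et al., 2026) achieves this by calibrating finitely many deployments, and for untruncated softmax sampling it covers an interval of temperatures with a grid of polynomial size. In this paper, we determine how far this extension can go under nucleus (top-$p$) sampling, in the worst case over models that sample $T$ possibly hidden tokens per episode. Temperature is applied first, and $d\in\{1,2\}$ of the two sampling parameters range over real intervals, with $2/3<p_0\le p<1$. We show that no black-box verifier with a finite budget is both valid in every deployment and able to detect all well-separated substitutes. We then require validity only on average over a known prior on deployments, and find the exact exponent of the calibration cost for the worst prior. It is governed by the capacity $C=\log\bigl(1+(1-p_0)p_0^{p_0/(1-p_0)}\bigr)$ of a Z-channel. When the vocabulary, the number of evidence channels and the audit budget are polynomial in $T$, the optimal cost is $e^{(d+o(1))CT}$ if calibration precedes the audit, and $e^{(1+o(1))CT}$ otherwise. Calibrating a single deployment after the audit is enough to attain the second rate.

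## 1 Introduction

Users of a coding-agent service pay for a named model, but the provider decides how that model is served. An audit that compares the service with one reference configuration can therefore accuse an honest provider. Lu et al. (2026) address this with CertClaim. Their verifier lists the authorized configurations (called `cells') in a deployment contract, calibrates the claimed model in each, and rejects only when no cell matches the audit in all evidence channels.

Sampling parameters, however, are real numbers. Lu et al. cover a range of them with a grid, which they justify for untruncated softmax sampling. Deployed samplers usually truncate, and the thinking preset in their own Qwen3.5-27B contract uses top-$p$ with $p=0.95$. This leaves a basic question open: *What does it cost to certify a continuous contract when the sampler truncates?*

We answer this question in the worst case over models, which is the setting of the distribution-free guarantee of CertClaim. Two effects determine the answer. First, a token enters the nucleus abruptly, so two nearby jumps can hide an arbitrarily narrow window of deployments. Second, a token at the edge of the nucleus acts as a noisy comparison with the sampling parameters. It never appears on one side of a threshold, and appears with probability about $1-p$ on the other. This is a Z-channel, through which a model can search for its own deployment. We prove that the capacity of this channel is also the limit, so that no other use of the logits gives a larger exponent.

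Our contributions are as follows, under the assumptions on the contract stated in the abstract. The rates are for vocabularies and channel counts polynomial in $T$.

1. Validity in every deployment is incompatible with completeness, for every black-box verifier with a finite budget (Theorem 1).
2. Even a grid chosen with knowledge of the weights needs $\exp(dCT+O(\sqrt T))$ cells in the worst case, and this many suffice (Theorem 2).
3. For validity on average over a known prior, the worst-case calibration cost is also $\exp(dCT+O(\sqrt T))$ among all verifiers that calibrate before the audit. Random cells attain it (Theorem 3).
4. One cell chosen after the audit lowers the exponent to $C$. This is optimal among all verifiers with a polynomial audit budget (Theorem 4).

## 2 Related Work

### 2.1 Model Auditing under Deployment Changes

**Finite Sets of References.** MET (Gao et al., 2025) and RUT (Zhu et al., 2026) test a service against reference samples. API-TAIL (Mei et al., 2026) fits an effective temperature using the weights and calibrates its threshold on a pool of configurations. CertClaim controls false accusations in every cell of a finite contract. However, these works do not bound from below the calibration needed for a continuum of deployments.

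**Temperature and Truncation.** IRIS (Zhang et al., 2026) shows that resolving a small temperature change along a smooth softmax family takes a number of draws inverse-quadratic in the change. Nucleus sampling (Holtzman et al., 2020) is not smooth, and common serving stacks apply it after the temperature (Roush et al., 2026). Ippolito et al. (2023) and Naseh et al. (2023) recover decoding parameters through an API. Khanbayov and Kurban (2026) bound the sequence-level distance between truncation samplers on a given model. However, they do not determine how many distinguishable deployments a model can have.

### 2.2 Search with Noisy Comparisons

Capacity-achieving search by updating a posterior goes back to Horstein (1963) and Burnashev and Zigangirov (1974). Shayevitz and Feder (2011) generalize it as posterior matching, and Gretta and Price (2024) give sharp constants for asymmetric noise. Our Lemma 5 adapts this method to a model whose comparisons are its own tokens. We do not claim the search method as new.

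## 3 Revisiting Continuous Deployment Contracts

**The Existing Grid Argument.** Corollary 1 of Lu et al. assumes that the KL divergence between two deployments is at most quadratic in their distance. Their Example 2 verifies this for softmax sampling with logit variance at most $v$. With $K$ audit units, a temperature grid of mesh $\eta$ then adds $O(\eta\sqrt{KTv})$ to the false-accusation rate. Hence $O(\sqrt{KTv})$ cells keep the excess below any fixed constant.

### 3.1 Impact of Nucleus Truncation

Throughout, a deployment is a point $\theta=(\tau,p)$ of the contract
$$\Theta=[\tau_0,\tau_1]\times[p_0,p_1],\qquad \tau_0>0,\quad 2/3<p_0\le p_1<1,$$
and $d\in\{1,2\}$ is the number of sides of positive length. Logarithms are natural.

Let $z$ be a vector of $V\ge3$ logits, some of which may be $-\infty$. Rank the tokens by decreasing logit, with a fixed rule for ties. Let $G_{z,k}(\tau)$ be the mass of the first $k$ tokens under $\mathrm{softmax}(z/\tau)$. The sampler conditions this softmax on the shortest prefix of mass at least $p$. Thus the token of rank $k+1$ is retained exactly when
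$$x(\theta)=\mathbb 1\{G_{z,k}(\tau)<p\}$$
equals one. We call any function of this form a *query*.

**Example 1 (Test Tokens).** Fix $i\in\{1,2\}$ and $\gamma>0$. Give $i$ tokens logit $0$, one *signal* token logit $-\gamma$, and all others logit $-\infty$. The signal is sampled with probability
$$\rho_{i,\gamma}(\theta)=\frac{\mathbb 1\{\gamma<\psi_i(\theta)\}}{1+ie^{\gamma/\tau}},\qquad \psi_i(\theta)=\tau\log\frac{p}{i(1-p)}. \tag{1}$$
The function $\psi_i$ is positive and strictly increasing in both parameters, and $\rho_{i,\gamma}$ is non-increasing in $\gamma$. Since the logistic function has slope at most $1/4$,
$$1-p<\rho_{i,\gamma}(\theta)\le 1-p+\frac{\psi_i(\theta)-\gamma}{4\tau_0}\qquad\text{whenever }\gamma<\psi_i(\theta). \tag{2}$$
Two equal logits, with all others $-\infty$, give a fair coin in every deployment.

### 3.2 Can We Simply Refine the Grid?

Consider a two-token model that uses a coin to choose between test tokens with $i=1$ and thresholds $\gamma<\gamma'$. It outputs the signal indicator in the first case and its complement in the second. Its mean output is $\frac12+\frac12(\rho_{1,\gamma}-\rho_{1,\gamma'})$.

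This mean exceeds $\frac12+\frac{1-p}2$ in the window $\gamma<\psi_1\le\gamma'$. Elsewhere it is within $(\gamma'-\gamma)/(8\tau_0)$ of $\frac12$. Every grid misses some such window, so we must consider general verifiers and weaker forms of validity.

## 4 Methodology

### 4.1 Preliminaries

**Problem Setting.** A *model* $M$ draws a task $\xi$ from a countable set, with a law that does not depend on $\theta$. The task includes the randomness of the environment. The model then samples at most $T$ tokens, whose logits are arbitrary functions of $\xi$ and the earlier tokens. The auditor observes a *unit*, which is any fixed function of $\xi$ and these tokens. This covers visible transcripts and hidden reasoning. Text that is determined by the sampled tokens does not count towards $T$.

Let $P_{M,\theta}$ be the law of a unit. The *evidence channels* are a map $\phi$ from units to $[0,1]^J$, and $F_M(\theta)=\mathbb E_{P_{M,\theta}}\phi$. A service with unit law $S$ is *$\Delta$-separated* from $M$ if
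$$\|\mathbb E_S\phi-F_M(\theta)\|_\infty\ge\Delta\qquad\text{for all }\theta\in\Theta.$$
This is the separation in Theorem 2 of Lu et al., with one stratum.

A *verifier* knows $\Theta$, $T$, $V$ and $\phi$, but not $M$. It receives $K$ independent audit units from the service. It also draws at most $N$ calibration units from laws $P_{M,g}$, choosing each cell $g\in\Theta$ adaptively. It is *pre-calibrated* if it draws all of them before seeing the audit, as CertClaim does.

**Desired Properties.** Fix $\alpha,\Delta\in(0,1/2)$. Implied constants may depend on $\Theta$, $\alpha$ and $\Delta$.

**Definition 1 (Validity and Completeness).** A verifier is:

- *$(\alpha,\Theta)$-certified* if, for every claimed model and every $\theta\in\Theta$, it rejects the honest service with probability at most $\alpha$;
- *$(\alpha,\mu)$-certified*, for a known prior $\mu$ on $\Theta$, if for every claimed model this probability is at most $\alpha$ on average over $\theta\sim\mu$;
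- *complete* if, for every claimed model, it rejects every $\Delta$-separated service with probability at least $1-\alpha$.

We now give two verifiers for the second notion of validity. Both draw a pool $g_1,\dots,g_m$ independently from $\mu$. Both summarize the audit by its mean score $\bar\phi$. Their sample sizes are set in Appendix A.2.

### 4.2 Claim Verification via Random Cells

The *random-cell verifier* estimates $F_M$ at every cell of the pool. It accepts if some estimate is within $\Delta/2$ of $\bar\phi$ in all channels. This is the cell-coherent rule of CertClaim, with thresholds in place of permutation tests.

### 4.3 Claim Verification via One Follow-up Cell

The *follow-up verifier* predicts the scores of the pool and confirms only one prediction.

**Step I: Predicting.** Draw calibration units at independent, uniformly chosen cells of the pool. Fit each channel by least squares over the finite class $\mathcal H$ of Appendix A.2, obtaining a predictor $\hat F$.

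**Step II: Selecting.** Tile $\mathbb R^J$ with cubes of side $\Delta/4$, shifted uniformly at random. Choose a uniform member of the pool whose prediction lies in the cube of $\bar\phi$. Reject if there is none.

**Step III: Confirming.** Draw fresh calibration units in the chosen cell. Accept if their mean score is within $\Delta/2$ of $\bar\phi$ in all channels.

## 5 Theoretical Analyses

All proofs are in Appendix A. The rate in our results is
$$C=\log\Bigl(1+(1-p_0)\,p_0^{\,p_0/(1-p_0)}\Bigr).$$
It is the capacity of the binary channel that always preserves a zero and turns a one into a zero with probability $p_0$.

### 5.1 Impossibility of Validity in Every Deployment

**Theorem 1 (No Uniform Certificate).** *Let $T\ge3$ and $k=\lfloor(T-1)/2\rfloor$. There are a model $M$, a single channel, and a service $S$ that is $(1-p_0^k)/2$-separated from $M$, with the following property. When $M$ is claimed, every $(\alpha,\Theta)$-certified verifier with finite $K$ and $N$ rejects $S$ with probability at most $\alpha$.*

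For large $T$, Theorem 1 rules out a complete $(\alpha,\Theta)$-certified verifier, however short the authorized intervals are.

### 5.2 The Exact Exponent of the Number of Cells

An auditor who knows the weights could place the cells optimally. Let $R_M(\epsilon)$ be the least number of cells such that every $P_{M,\theta}$ is within total variation (TV) $\epsilon$ of the law of some cell.

**Theorem 2 (Size of the Best Grid).**

*(1) For every model and every $\epsilon\in(0,1/2)$,*
$$\log R_M(\epsilon)\le dCT+O\bigl(\sqrt{T\log(1/\epsilon)}+\log(V/\epsilon)\bigr).$$

*(2) For large $T$, there are a model with $V=3$ and $J\le T$ channels with the following property. For every set of fewer than $\exp(dCT-O(\sqrt T))$ cells, some $\theta\in\Theta$ has $\|F_M(\theta)-F_M(g)\|_\infty>1/5$ for every cell $g$ in the set.*

Thus $\max_M\log R_M(\epsilon)=dCT+O(\sqrt T)$ for fixed $\epsilon\le1/5$ and polynomial $V$. By Theorem 2 of Lu et al., CertClaim with large enough sample sizes and permutation count rejects the honest deployment in (2) with probability close to one. To leading order, the worst-case grid for a temperature interval doubles every 37 tokens at $p=0.95$, and every 9 tokens at $p=0.8$.

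### 5.3 Optimal Calibration before and after the Audit

**Theorem 3 (Calibration before the Audit).**

*(1) For every $\mu$ and $\phi$, the random-cell verifier is $(\alpha,\mu)$-certified and complete with $K=O(\log 2J)$ and*
$$\log N\le dCT+O\bigl(\sqrt T+\log(VJ)\bigr).$$

*(2) For large $T$ and $V=3$, there are a prior $\mu$ and $J\le T$ channels for which every pre-calibrated, $(\alpha,\mu)$-certified and complete verifier has $\log N\ge dCT-O(\sqrt T)$, whatever $K$ is.*

Theorem 3 shows that cell-by-cell calibration has the best exponent of any pre-calibrated method. Interpolation and adaptive placement of cells cannot improve it.

**Theorem 4 (Calibration after the Audit).**

*(1) For every $\mu$ and $\phi$, the follow-up verifier is $(\alpha,\mu)$-certified and complete with $K=O(J^2)$ and*
$$\log N\le CT+O\bigl(\sqrt{T\log 2J}+\log(VJ)\bigr).$$
*Only $O(\log 2J)$ calibration units, all from one cell, are drawn after the audit.*

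*(2) Fix $\kappa>0$. For large $T$ and $V=3$, there are a prior $\mu$ and $J\le T$ channels for which every $(\alpha,\mu)$-certified and complete verifier with $K\le T^\kappa$ has $\log N\ge CT-O_\kappa(\sqrt{T\log T})$.*

When both parameters vary, one follow-up cell therefore reduces the worst-case cost to roughly its square root. Further adaptivity cannot improve the exponent under a polynomial audit budget. When only the temperature varies, the lower bounds of Theorems 3 and 4 hold for every non-atomic prior, including the uniform one.

## 6 Conclusion

We showed that the polynomial grid for softmax temperatures has no counterpart under nucleus sampling in the worst case. A finite black-box audit cannot be both complete and valid in every deployment. Average validity has an exponential cost, whose exponent is set by a Z-channel capacity and by the timing of calibration. A contract avoids these limits if it lists a few parameter values. It also avoids them if it fixes $p$ and truncates before applying the temperature, since the softmax analysis of Lu et al. then applies.

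## Appendix A: Proofs

Put $s=1-p_0$ and $u=1-e^{-C}$. Then $ue^C=sp_0^{p_0/s}$, so $u<s$. For $x\in\{0,1\}$, let $W(\cdot\mid x)$ be the Bernoulli law with mean $sx$.

### A.1 Auxiliary Lemmas for the Upper Bounds

A *Z-process* first draws a seed $\omega$ whose law does not depend on $\theta$. At step $t\le T$, it chooses a query $x_t$ from $(\omega,b_{<t})$ and draws $b_t\sim W(\cdot\mid x_t(\theta))$. Its output is a function of the *path* $(\omega,b_{1:T})$.

Let $Q$ be the law of the path when the bits are instead independent Bernoulli$(u)$, and write $Q(b)$ for the law of one such bit. The path at $\theta$ has $Q$-density
$$L_\theta=\prod_{t\le T}\frac{W(b_t\mid x_t(\theta))}{Q(b_t)}.$$

**Lemma 1 (Concentration at Capacity).** *In a Z-process at any $\theta$, each of the two events $\pm(\log L_\theta-CT)>\sqrt{T\log(1/\epsilon)}$ has probability at most $\epsilon$.*

*Proof.* Subtract $C$ from the logarithm of the $t$-th factor. If $x_t(\theta)=0$, the result is $0$. Otherwise it is $\log p_0$ with probability $p_0$, and $-(p_0/s)\log p_0$ with probability $s$. These are martingale differences whose range has length at most $\log(1/p_0)/s\le3\log(3/2)<\sqrt2$. Apply the Azuma–Hoeffding inequality. ∎

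**Lemma 2 (Every Model Is Locally a Z-process).** *Let $\epsilon\in(0,1/2)$. There is a partition of $\Theta$ into $O((T\log V/\epsilon)^2)$ blocks, independent of the model, with the following property. For every model and block, some Z-process has output law within TV distance $\epsilon$ of $P_{M,\theta}$ for all $\theta$ in the block.*

*Proof.* Fix a logit vector, and let $\sigma_\tau$ be its softmax, with entropy $H\le\log V$. We have
$$\frac{\partial\sigma_\tau(y)}{\partial\log\tau}=-\sigma_\tau(y)\bigl(\log\sigma_\tau(y)+H\bigr),$$
so $\mathrm{TV}(\sigma_\tau,\sigma_{\tau'})\le|\log(\tau/\tau')|\log V$.

Each $G_k$ is non-increasing in $\tau$. Indeed, unless it is identically $0$ or $1$, sorting the logits gives
$$\frac{G_k}{1-G_k}=\frac{\sum_{j\le k}e^{(z_j-z_k)/\tau}}{\sum_{j>k}e^{(z_j-z_k)/\tau}},$$
with a non-increasing numerator and a non-decreasing denominator.

Let $\delta=c\epsilon/T$ for a small constant $c$. Use rectangular blocks of width at most $\delta/\log V$ in $\log\tau$ and at most $\delta$ in $p$. Let $(\tau^+,p^+)$ be the upper corner of a block, and let $k$ be the nucleus size there. Let $A_j$ be $\sigma_{\tau^+}$ conditioned on the first $j$ tokens, and put $x(\theta)=\mathbb 1\{G_{k-1}(\tau)<p\}$.

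Within the block, the nucleus size $k(\theta)$ is at most $k$, with equality exactly when $x(\theta)=1$. Conditioning on an event of probability at least $1/2$ increases TV by at most a constant factor. So if $x(\theta)=1$, the token law is within $O(\delta)$ of $A_k$. If $x(\theta)=0$, then
$$p\le G_{k(\theta)}(\tau)\le G_{k-1}(\tau)\le G_{k-1}(\tau^+)+\delta<p+2\delta, \tag{3}$$
so the token law is within $O(\delta)$ of $A_{k-1}$.

If $x\equiv1$ on the block, put $A=D=A_k$. Otherwise put $A=A_{k-1}$. In this case $A_k$ is a mixture of $A$ and the $k$-th token, which has weight
$$s'=1-G_{k-1}(\tau^+)/G_k(\tau^+)\le s+\delta$$
by (3). Let $D$ be the same mixture with weight $\min\{1,s'/s\}$. In both cases, the token law throughout the block is within $O(\delta)$ of
$$(1-sx(\theta))A+sx(\theta)D.$$

The Z-process uses the triple $(x,A,D)$ of the current history. It draws $b_t$, and then draws the token from $A$ if $b_t=0$ and from $D$ if $b_t=1$. The task and the randomness for these draws go into the seed. Coupling the $T$ steps gives error $O(T\delta)\le\epsilon$. ∎

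**Lemma 3 (Counting Queries).** *(1) Any $k$ queries take at most $2(kV)^d$ joint values on $\Theta$. (2) Queries have at most $(m+1)^{O(V^4)}$ distinct restrictions to any $m$ deployments.*

*Proof.* (1) If $d=1$, the queries are monotone and take at most $k+1$ joint values.

For $d=2$, write the queries as $\mathbb 1\{G^{(i)}(\tau)<p\}$ and discard duplicate curves. The numerator of $G^{(i)}-G^{(j)}$ is a nonzero sum of at most $V^2$ exponentials in $1/\tau$. By induction with Rolle's theorem, it has fewer than $V^2$ zeros.

A nonempty proper set $I$ of satisfied queries requires $\max_{i\in I}G^{(i)}(\tau)<\min_{j\notin I}G^{(j)}(\tau)$. At most $k-1$ sets meet this condition at $\tau_0$. For any other set that occurs, let $\tau^*$ be the infimum of the $\tau\ge\tau_0$ at which it does. The two sides are equal at $\tau^*$. Just to the right of $\tau^*$, the curves have a constant strict order with initial segment $I$. The last curve of $I$ and its successor meet at $\tau^*$, and this pair together with $\tau^*$ determines $I$. The total is at most $k+1+\binom k2V^2$.

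(2) We use Theorem 8.14 of Anthony and Bartlett (1999), which rests on work of Karpinski and Macintyre. It states that a binary class computed from $v$ real parameters by at most $t$ arithmetic operations, exponentiations and comparisons has VC dimension $O(t^2v^2)$. Once the rank and the number of finite logits are fixed, a query is computed from the sorted logits with $v,t=O(V)$. Apply Sauer's lemma and sum over the $O(V^2)$ choices. ∎

### A.2 Proofs of the Upper Bounds

Write $\Lambda=\exp\bigl(CT+\sqrt{T\log(1/\epsilon)}\bigr)$ and $F=F_M$.

**Proof of Theorem 2(1).** Take $n\ge2$ deployments in one block whose laws are pairwise more than $4\epsilon$ apart. For any two of them, Lemmas 1 and 2 give
$$2\epsilon<\mathbb E_Q(L_\theta-L_{\theta'})_+\le\mathbb E_Q\bigl[L_\theta\mathbb 1\{L_\theta>\Lambda\}\bigr]+\Lambda\,Q(L_\theta\ne L_{\theta'})\le\epsilon+\Lambda\,Q(L_\theta\ne L_{\theta'}).$$
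So a path drawn from $Q$ contains a query separating $\theta$ from $\theta'$ with probability at least $\epsilon/\Lambda$. By a union bound, some $\lceil2\Lambda\epsilon^{-1}\log n\rceil$ paths separate all pairs. Lemma 3(1) yields
$$n\le2\bigl(4TV\Lambda\epsilon^{-1}\log n\bigr)^d,$$
and hence $\log n\le d\log\Lambda+O(\log(TV/\epsilon))$. A maximal such set covers its block within $4\epsilon$. Sum over the blocks and replace $\epsilon$ by $\epsilon/4$. ∎

**The Pool.** Let $R$ be the bound on $R_M(\epsilon)$ just proved, and take $m=\lceil R/\epsilon^2\rceil$. Partition $\Theta$ into at most $R$ parts of TV diameter at most $2\epsilon$. By the Cauchy–Schwarz inequality, the expected TV distance between their $\mu$-masses and their frequencies in the pool is at most $\sqrt{R/m}\le\epsilon$.

Given the pool, we can therefore couple $\theta\sim\mu$ with a uniform index $\iota\in[m]$ so that
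$$\mathbb E\|F(\theta)-F(g_\iota)\|_\infty\le3\epsilon. \tag{4}$$
Given the pool, we take $(\theta,\iota)$ independent of everything else drawn before the audit.

**Proof of Theorem 3(1).** Take $\epsilon=\alpha\Delta/24$. Use $K=O(\log2J)$ audit units and $O(\log(2Jm))$ calibration units per cell. By Hoeffding's inequality, all empirical means are accurate to $\Delta/8$ with probability at least $1-\alpha/2$.

On this event, every $\Delta$-separated service is rejected. An honest service is accepted if also $\|F(\theta)-F(g_\iota)\|_\infty\le\Delta/4$. By (4), this fails with probability at most $\alpha/2$. Finally, $N=O(m\log(2Jm))$. ∎

**Proof of Theorem 4(1).** Take $\epsilon=\alpha\Delta/(104J)$, $K=\lceil\epsilon^{-2}\rceil$ and $r=\lceil\Lambda/\epsilon^2\rceil$.

*Step 1: a small class of predictors.* Let $\mathcal H$ consist of the functions on the pool that, on each block, have the form
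$$f(\theta)=\min\Biggl\{1,\ \frac1r\sum_{l=1}^r a_l\min\Bigl\{\Lambda,\prod_{t=1}^T\frac{W(b_{lt}\mid x_{lt}(\theta))}{Q(b_{lt})}\Bigr\}\Biggr\},$$
where the $a_l$ and $b_{lt}$ are bits and the $x_{lt}$ are queries. This class does not depend on the model. By Lemma 3(2),
$$\log|\mathcal H|\le\Lambda\,(TV/\epsilon)^{O(1)}.$$

Fix a channel $j$ and a block. Draw $r$ independent paths of its Z-process from $Q$. Let $a_l$ be Bernoulli with mean equal to the score $\phi_j$ of the output of path $l$. At each $\theta$ in the block, a summand has mean within $2\epsilon$ of $F_j(\theta)$, by Lemmas 1 and 2. Its second moment is at most $\Lambda\,\mathbb E_QL_\theta=\Lambda$.

The expected squared error of $f(\theta)$ is thus at most $4\epsilon^2+\Lambda/r\le5\epsilon^2$. Hence some $f\in\mathcal H$ approximates $F_j$ with mean squared error at most $5\epsilon^2$ on the pool.

*Step 2: fitting.* Use $\lceil\epsilon^{-4}\log(2|\mathcal H|)\rceil$ units in Step I. This gives the stated bound on $N$. By Hoeffding's maximal inequality, the largest deviation of an empirical squared loss from its mean has expectation at most $\epsilon^2$. The least-squares fit therefore has expected mean squared error at most $7\epsilon^2$, and
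$$\mathbb E\|\hat F(g_\iota)-F(g_\iota)\|_1\le3J\epsilon. \tag{5}$$

*Step 3: validity.* For an honest service, $\mathbb E\|\bar\phi-F(\theta)\|_1\le J\epsilon$. With (4) and (5), this gives $\mathbb E\|\bar\phi-\hat F(g_\iota)\|_1\le7J\epsilon$. The random tiling separates these two points with probability at most $28J\epsilon/\Delta$.

Draw $\iota'$ uniformly among the indices whose predictions share the cube of $\hat F(g_\iota)$. Given the pool, the fit and the tiling, $\iota'$ is uniform on $[m]$. So (5) also holds for $\iota'$, and the prediction at $g_{\iota'}$ errs by more than $\Delta/8$ with probability at most $24J\epsilon/\Delta$. When the two points are not separated, we may take $g_{\iota'}$ to be the selected cell.

With $O(\log2J)$ fresh units, the mean in Step III errs by more than $\Delta/8$ with probability at most $\alpha/2$. The three failure probabilities sum to at most $\alpha$. Outside these events, the fresh mean is within $\Delta/4+\Delta/8+\Delta/8=\Delta/2$ of $\bar\phi$, and the verifier accepts.

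*Step 4: completeness.* For a $\Delta$-separated service, $\bar\phi$ errs by more than $\Delta/8$ with probability at most $8J\epsilon/\Delta\le\alpha/2$. If both $\bar\phi$ and the fresh mean are accurate to $\Delta/8$, they differ by at least $3\Delta/4$, whichever cell was selected. ∎

### A.3 Auxiliary Lemmas for the Lower Bounds

For a coordinate $\psi_i$, *bins* are $n$ consecutive intervals of the form $(a,b]$ with $0<a<b$, indexed by $[n]$. Let $\mathrm{bin}_i(\theta)$ be the index of the bin containing $\psi_i(\theta)$, or $0$ if there is none. Given bins for the first $d'\in\{1,2\}$ coordinates, each $w\in[n]^{d'}$ defines a box
$$B_w=\{\theta\in\Theta:\mathrm{bin}_i(\theta)=w_i\text{ for all }i\le d'\}.$$

**Lemma 4 (Hidden Windows).** *For each $w$ and $k\ge1$, a model can use $2d'k+1$ tokens to produce a flag bit with mean $(1+h_w(\theta))/2$, such that the following hold.*

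*(1) On $\Theta$, we have $h_w\ge0$ and $\sum_wh_w\le1$.*

*(2) On $B_w$, we have $h_w=\prod_i\bigl(1-(1-\rho_{i,a_i})^k\bigr)\ge1-2p_1^k$, where $a_i$ is the left endpoint of bin $w_i$.*

*(3) Suppose the unit of $M$ ends in an independent fair coin, and $M_w$ replaces this coin by the flag. Consider any adaptive procedure with at most $N$ calibration units whose other inputs do not depend on $w$. The TV distance between its transcripts under $M$ and $M_w$, averaged over $w$, is at most $N/(2n^{d'})$.*

*Proof.* For the bin $(a,b]$ of coordinate $i$, sample $k$ test tokens with threshold $a$ and $k$ with threshold $b$. Let $H_i$ be the indicator of a signal in the first group minus the indicator of a signal in the second. Then
$$\mathbb EH_i=q(a)-q(b),\qquad q(\gamma)=1-(1-\rho_{i,\gamma}(\theta))^k.$$
The function $q$ is non-increasing and takes values in $[0,1]$. So these means are nonnegative, and their sum over the bins telescopes to at most one.

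Let the flag be $1$, $0$ or a fair coin according as $\prod_iH_i$ is $1$, $-1$ or $0$. Then $h_w=\prod_i\mathbb EH_i$, which proves part (1). Part (2) follows from Example 1.

For part (3), we have $\mathrm{TV}(P_{M,g},P_{M_w,g})=h_w(g)/2$. Couple the two runs until their first disagreement. Its probability is at most $\frac12\mathbb E_M\sum_{l\le N}h_w(g_l)$, where $g_l$ is the $l$-th chosen cell. Average over $w$ and use part (1). ∎

**Lemma 5 (Self-measurement at Capacity).** *There is a constant $c=c(\Theta)$ with the following property. Let $\epsilon\in(0,1/2)$, and take $n$ bins for $\psi_i$ with*
$$\log(n+2)\le CT-c\bigl(\sqrt{T\log(1/\epsilon)}+\log^2(T/\epsilon)\bigr).$$
*Then a model can use at most $T$ test tokens to compute $\hat w\in\{0,\dots,n\}$ such that:*

*(1) for every $\theta\in\Theta$, we have $\hat w\in\{0,\mathrm{bin}_i(\theta)\}$ with probability at least $1-\epsilon$;*

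*(2) for every $\theta$ in the strip $\Theta_\epsilon=\{\theta\in\Theta:p\le p_0+\epsilon/(8T)\}$, we have $\hat w=\mathrm{bin}_i(\theta)$ with probability at least $1-\epsilon$.*

*Proof.* Write $\psi=\psi_i(\theta)$ and $\ell=\log(T/\epsilon)$. A *reliable comparison* with $\gamma$ repeats the test token $O(\ell)$ times and declares $\gamma<\psi$ if a signal occurs. We make $O(\ell)$ such comparisons. Since $p_1<1$, all are correct with probability at least $1-\epsilon/4$ in every deployment. This leaves $T'=T-O(\ell^2)$ tokens for Stage 2.

*Stage 1: localization.* Start from an interval $(a,b]\supset\psi_i(\Theta)$ with $a>0$. Bisect it with reliable comparisons until an interval $U$ of length at most $\tau_0\epsilon/(2T)$ remains. The bin endpoints cut $U$ into at most $n+2$ left-open, right-closed *segments*. Let $\lambda$ be the probability measure that gives them equal mass and is uniform within each.

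*Stage 2: posterior matching.* Maintain a probability density $L_t$ with respect to $\lambda$, starting from $L_0=1$. At step $t\le T'$, choose $\gamma_t\in U$ with
$$\int_{y>\gamma_t}L_{t-1}\,d\lambda=u/s.$$
This is possible because $\lambda$ has no atoms and $u<s$. Sample the test token with threshold $\gamma_t$, let $b_t$ indicate the signal, and put
$$L_t(y)=L_{t-1}(y)\,\frac{W(b_t\mid\mathbb 1\{\gamma_t<y\})}{Q(b_t)}.$$
By the choice of $\gamma_t$, the function $L_t$ integrates to one for either value of $b_t$.

*Stage 3: decoding.* The thresholds $\gamma_t$ cut $U$ into at most $T'+1$ *pieces*, on each of which $L_{T'}$ is constant. Find the piece containing $\psi$ by binary search with reliable comparisons. If it meets at most two segments, use one more comparison to identify the segment, and output its bin index. Otherwise output $0$. Part (1) holds whenever all reliable comparisons are correct.

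Now let $\theta\in\Theta_\epsilon$ and $\psi\in U$. By Example 1, each signal probability in Stage 2 is within $\epsilon/(4T)$ of $s\,\mathbb 1\{\gamma_t<\psi\}$. Stage 2 is thus within TV distance $\epsilon/4$ of a Z-process with $L_\theta=L_{T'}(\psi)$. By Lemma 1, with probability at least $1-\epsilon/2$,
$$L_{T'}(\psi)\ge\exp\bigl(CT'-\sqrt{T\log(4/\epsilon)}\bigr)\ge n+2,$$
provided $c$ is large enough. The piece containing $\psi$ then has $\lambda$-mass at most $1/(n+2)$. A piece meeting three segments has larger mass, so part (2) follows. ∎

### A.4 Proof of Theorem 1

Let $M$ output a fair coin, let the channel be this bit, and let $S$ be Bernoulli with mean $1-p_0^k/2$. The stated separation is immediate.

Put $\theta_0=(\tau_0,p_0)$. For small $\delta>0$, cut $(\psi_1(\theta_0),\psi_1(\theta_0)+\delta]$ into $n$ bins. Apply Lemma 4 with $d'=1$, and pick $\theta_w\in B_w$ for each $w$.

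As $\delta\to0$, strict monotonicity of $\psi_1$ forces $\theta_w\to\theta_0$. By inequality (2) and Lemma 4(2), $h_w(\theta_w)\to1-p_0^k$. Hence $P_{M_w,\theta_w}\to S$.

The verifier rejects the honest service $(M_w,\theta_w)$ with probability at most $\alpha$. Replacing its audit by units from $S$ changes this probability by at most $K\cdot o(1)$. Replacing the claimed model by $M$ then changes it by at most $N/(2n)$ on average over $w$, by Lemma 4(3). Let $\delta\to0$ and then $n\to\infty$. ∎

### A.5 Proofs of the Exponential Lower Bounds

**The Label Model.** Given $\epsilon$, take the largest $n$ allowed by Lemma 5 after reserving a constant number of tokens for coins and flags.

The image of $\Theta_\epsilon$ under $(\psi_i)_{i\le d}$ has nonempty interior in $\mathbb R^d$. For $d=1$, this follows from continuity and strict monotonicity. For $d=2$, the map has a smooth inverse, because $\psi_1-\psi_2=\tau\log2$. We can therefore choose bins so that all $n^d$ boxes meet $\Theta_\epsilon$.

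Let $\mu$ be any prior on $\Theta_\epsilon$ that gives each box mass $n^{-d}$. If $p_0=p_1$, then $\Theta_\epsilon=\Theta$, and any non-atomic prior will do, with the bin endpoints placed at the quantiles of $\psi_1$.

The *label model* $M$ picks $i\in[d]$ uniformly and runs Lemma 5 for $\psi_i$. It outputs the label $(i,\hat w)$ and an independent fair coin. One channel is this last bit. For each $i$, binary position $l$ and digit $v$, another channel indicates that the label has first entry $i$, that $\hat w\ne0$, and that digit $l$ of $\hat w$ is $v$. Since $C\le s/2<1/6$, the number of channels is $1+2d\lceil\log_2(n+1)\rceil\le T$ for large $T$.

Let $\theta\in\Theta_\epsilon\cap B_w$ and $\theta'\in\Theta\setminus B_w$. Choose $i$ with $\mathrm{bin}_i(\theta')\ne w_i$. Some channel is one on $(i,w_i)$ and zero on both $(i,\mathrm{bin}_i(\theta'))$ and $(i,0)$. By the two parts of Lemma 5, this label channel $j$ satisfies
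$$F_{M,j}(\theta)-F_{M,j}(\theta')\ge\frac{1-2\epsilon}{d}\ge\frac12-\epsilon. \tag{6}$$

**Proof of Theorem 2(2).** Take $\epsilon=1/20$, so that $\log n=CT-O(\sqrt T)$. Choose one point of $\Theta_\epsilon$ in each box. By (6), their mean vectors are pairwise more than $2/5$ apart. Any cell is within $1/5$ of at most one of these $n^d$ vectors. ∎

**Proof of Theorem 3(2).** Take $\epsilon=1/2-\Delta$ and a constant $k$ with $p_1^k\le\epsilon$. Let $M_w$ be the label model with its last bit replaced by the flag of Lemma 4, with $d'=d$.

For $\theta\in\Theta_\epsilon\cap B_w$, the service $P_{M,\theta}$ is $\Delta$-separated from $M_w$. Indeed, the flag separates it from each $\theta'\in B_w$ by $h_w(\theta')/2\ge1/2-\epsilon$. Inequality (6) handles every other $\theta'$.

Draw $\theta\sim\mu$, let $w$ index its box, and serve the audit from $P_{M,\theta}$. If the claimed model is $M$, the verifier rejects with probability at most $\alpha$. If it is $M_w$, the verifier rejects with probability at least $1-\alpha$.

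The audit has the same law in both experiments. The calibration procedure does not see it, so Lemma 4(3) applies and gives
$$1-2\alpha\le N/(2n^d).$$
Since $\log n=CT-O(\sqrt T)$, the bound follows. ∎

**Proof of Theorem 4(2).** Take $\epsilon=(1-2\alpha)/(4T^\kappa)$, so that $\log n=CT-O_\kappa(\sqrt{T\log T})$. Use the construction above for $\psi_1$ alone, without the final coin.

For a permutation $\pi$ of $[n]$, extended by $\pi(0)=0$, let $M_\pi$ output $\pi(\hat w)$. Let $M_{\pi,w}$ do the same, except that it outputs $0$ when $\hat w=w$.

By Lemma 5(1), in each deployment the output of $M_{\pi,w}$ lies in $\{0,v\}$ with probability at least $1-\epsilon$, for some fixed $v\ne\pi(w)$. Some channel is one on $\pi(w)$ and zero on $\{0,v\}$. So for $\theta\in\Theta_\epsilon\cap B_w$, the service $P_{M_\pi,\theta}$ is $(1-2\epsilon)$-separated from $M_{\pi,w}$, and $1-2\epsilon>\Delta$.

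Draw $\pi$ uniformly and $\theta\sim\mu$. Put $w=\mathrm{bin}_1(\theta)$, and serve the audit from $P_{M_\pi,\theta}$. The rejection probabilities under the claims $M_\pi$ and $M_{\pi,w}$ differ by at least $1-2\alpha$. The two runs can be coupled to agree until a calibration unit has $\hat w=w$, which we call a *hit*.

Replace the audit by $K$ copies of $\pi(w)$. This changes the probability of a hit by at most $K\epsilon$. Also reveal $\hat w$ for every calibration unit, noting that its law depends only on the chosen cell. Given everything seen before a hit, $w$ is uniform over the indices not yet seen. A hit therefore has probability at most $N/n$. We obtain
$$1-2\alpha\le K\epsilon+N/n,$$
and so $N\ge\frac34(1-2\alpha)n$. ∎

## Appendix B: Discussions on the Closest Prior Work

**CertClaim.** Our results do not contradict Lu et al. Their finite-contract guarantee is unaffected, and nucleus sampling violates the KL hypothesis of their Corollary 1. Their indistinguishability bound limits power against substitutes that are close to an authorized deployment. Our lower bounds concern the calibration budget, and they hold at constant separation.

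**Borrowed Techniques.** Lemma 1 is the martingale argument behind the strong converse for channels with feedback (see Wolfowitz, 1978). Separating a packing by random samples follows Dudley (1978). The random approximation in Theorem 4 is Maurey's method (Pisier, 1981). Measuring one randomly chosen coordinate per episode resembles identification coding (Ahlswede and Dueck, 1989). Theorem 1 is in the tradition of Bahadur and Savage (1956), and Kuang and Xia (2026) prove a different impossibility for calibration-conditional validity. To our knowledge, the reduction of arbitrary nucleus samplers to a Z-channel and the resulting calibration exponents are new.

## Appendix C: Potential Limitations and Future Directions

Firstly, the lower bounds use constructed models, real-valued logits and exact arithmetic. We report no experiments and do not claim that trained models attain these rates. The bounds show that a cheaper certificate needs a further assumption on the model or the contract. Theorems 1, 3 and 4 concern sample access, and do not restrict an auditor who computes likelihoods from the weights. Our upper bounds count samples, not running time.

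Secondly, the constructed models hide their test tokens. Fresh tasks can play the same role in Theorems 3(2) and 4(2). Suppose tasks are uniform over $Z$ values, and rename the three tokens by an independent uniform cyclic shift for each task and position. No tie in our constructions crosses the edge of the nucleus, so renaming commutes with sampling. Unless a task repeats, the visible tokens are uniform and independent of the outputs. A verifier for these visible models thus yields one for the hidden models, with errors larger by at most $(N+K)^2/Z$. The exponent for visible tokens and a single fixed task remains open.

Thirdly, we do not determine the exponents for $p_0\le2/3$ or for other truncation rules. We also leave open whether superpolynomial audit budgets can lower the exponent in Theorem 4.
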